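\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\LL}{\mathcal{L}_0}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\Flat}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\ksoc}{\kappa_{\mathrm{soc}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\title{Lower Bounds on the Number of Latent Vectors\\
for Convex Envelopes\\ of Functions of the Support}
\author{Claude}
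\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chancelier and De Lara have expressed the convex envelope of a nondecreasing
function of the support, on the unit ball of a source norm on~$\RR^d$, by a
variational formula with one latent vector per subset of indices. We show
that, in the worst case over the source norms that they allow, this number is
asymptotically optimal already for the $\ell_0$ pseudonorm. We consider exact
formulations in which linear constraints are free, and in which each latent
vector has any dimension and is measured in any rotund norm. For a suitable
rotund source norm, $2^d-O(d^5(3/2)^d)$ latent vectors are necessary. We prove
corresponding bounds for every nondecreasing set function, for generalized
$k$-support norms, and for formulations with semidefinite blocks of order at
most~$d/13$. We also give explicit source norms, arbitrarily close to the
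Euclidean norm and with second-order cone descriptions of size~$O(d)$, for
which $\ell_0$ needs $2^{d-6}$ latent vectors. For the Euclidean norm itself,
and $d$ a multiple of~$6$, we give a set function whose envelope needs
$2^{d/6}$ cones in any second-order cone formulation.
\end{abstract}

{{\bf Key words}: function of the support, $\ell_0$ pseudonorm, Capra
conjugacy, hidden convexity, latent vectors, conic lifts, $k$-support norms.}

\section{Introduction}

A function of the support mapping (FSM) depends on a vector of~$\RR^d$ only
through the positions of its nonzero entries. The basic example is the
$\ell_0$ pseudonorm. Chancelier and De Lara \cite{CDL} study such functions
with the Capra conjugacy induced by a source norm. When this norm and its dual
are orthant-strictly monotonic, they prove that a nondecreasing finite-valued
FSM agrees on the unit sphere with a convex function~$\LL^F$, which is its
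convex envelope on the unit ball (see also \cite{BCDL}). They express $\LL^F$
as a minimum over one latent vector per subset of indices, in the spirit of
the latent norms of Obozinski and Bach \cite{OB}. In their conclusion, they
name these $2^d$ vectors as the obstacle to computation. We ask how many of
them another formulation could save.

Symmetry saves almost all of them. For $\ell_0$, the latent vectors can be
grouped into $d$ vectors measured in generalized $k$-support norms
\cite{CDL2}; on these norms, see \cite{AFS,CDDP}. If the source norm is sign
and permutation invariant, then each $k$-support norm is described by one copy
of the source norm and linear constraints, as shown by Kim, Tawarmalani and
Richard \cite[Sect.~3]{KTR}. On the negative side, G\'omez and Xie \cite{GX}
prove that linear optimization over the Euclidean ball with indicator
variables is NP-hard. Exponential lower bounds on the size of lifts are known
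for polytopes \cite{FMPTW,Rothvoss,FP}, and the disjunctive formulation of a
union of two polytopes is known to be optimal in a suitable sense \cite{CDF}.
None of these results bounds the number of \emph{nonlinear} constraints. The
closest works in that respect are those of Fawzi \cite{Fawzi}, Averkov
\cite{Averkov} and Saunderson \cite{Saunderson}. They use theorems of Tur\'an
and Ramsey to show that certain cones have no lift over any finite product of
cones with short chains of faces. We adapt their method so that it counts the
factors exactly. We obtain that, under the assumptions of~\cite{CDL}, only an
exponentially small fraction of the $2^d$ latent vectors can be saved in
general. We are not aware of an earlier lower bound on this number.

Sect.~\ref{sec:cost} defines the cost of a formulation and states the main
result. In Sect.~\ref{sec:proof}, we establish an obstruction to cheap
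formulations, we build source norms that display it, and we prove the main
result. In Sect.~\ref{sec:euclid}, we treat explicit norms close to the
Euclidean norm and then, by an algebraic argument, the Euclidean norm itself.
Sect.~\ref{sec:conclusion} discusses what remains open. Two auxiliary lemmas
are proved in the Appendix.

\section{Cost of variational formulations for functions of the support mapping (FSM)}
\label{sec:cost}

In~\S\ref{ss:envelope}, we recall the variational formula of~\cite{CDL}.
In~\S\ref{ss:lifts}, we describe the formulations with which we compare it.
In~\S\ref{ss:main}, we state the main result.

\subsection{The convex envelope of a FSM}
\label{ss:envelope}

We set $V=\{1,\dots,d\}$ and $\supp(x)=\{i\in V : x_i\neq0\}$. For
$K\subset V$, we let $\Flat_K=\{x\in\RR^d:\supp(x)\subset K\}$, and $x_K$ is
the orthogonal projection of $x$ on~$\Flat_K$. The vector of ones is~$\one$,
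and $|x|=(|x_1|,\dots,|x_d|)$. Throughout, $F:2^V\to\RR$ is a
\emph{nondecreasing} set function with $F(\emptyset)=0$. The cardinality
$F(K)=|K|$ gives $F\circ\supp=\ell_0$.

Let $\nm{\cdot}$ be a norm on~$\RR^d$, the \emph{source norm}, with unit
ball~$\BB$. It is \emph{absolute} if it depends only on~$|x|$, and
\emph{rotund} if its unit sphere contains no segment. It is
\emph{orthant-strictly monotonic} if $\nm{x}<\nm{x'}$ whenever $|x|\le|x'|$,
$|x|\ne|x'|$ and $x_ix'_i\ge0$ for all~$i$. We call it \emph{admissible} if it
satisfies the assumption of~\cite{CDL}, that is, if it and its dual norm are
both orthant-strictly monotonic.

The function $\LL^F$ of \cite[\S4.1]{CDL} is the Fenchel conjugate of the
Capra conjugate
\[
y\mapsto\sup_{x\in\RR^d}\Big(\frac{\ps{x}{y}}{\nm{x}}-F(\supp(x))\Big)
=\max_{K\subset V}\ \max_{x\in\BB\cap\Flat_K}\big(\ps{x}{y}-F(K)\big),
\]
where $0/0=0$. Therefore
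\begin{equation}
\epi\LL^F=\co\big\{(x,t) : x\in\BB,\ t\ge F(\supp(x))\big\},
\label{eq:epi}
\end{equation}
the right hand side being closed as the sum of a compact set and a half-line.
We write $\LL$ when $F$ is the cardinality. For an admissible norm, it is
proved in \cite[\S4.1]{CDL} that $\LL^F=F\circ\supp$ on the unit sphere, and
that\footnote{The local-$K$-support dual norm used there equals the
restriction of the source norm to~$\Flat_K$, by \cite[Appendix~B]{CDL}.}
\begin{equation}
\LL^F(x)=\min\Big\{\sum_{K\neq\emptyset}F(K)\nm{z^K} :
z^K\in\Flat_K,\ \sum_{K\neq\emptyset}z^K=x,\
\sum_{K\neq\emptyset}\nm{z^K}\le1\Big\}.
\label{eq:latent}
\end{equation}

Some of the latent vectors $z^K$ are plainly redundant. Call $K$ \emph{closed}
if $F(J)>F(K)$ for all $J\supsetneq K$, and let $\KK(F)$ be the family of
nonempty closed sets. Every set lies in a closed set with the same value, so
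\eqref{eq:latent} remains true with $K$ restricted to~$\KK(F)$. For~$\ell_0$,
all sets are closed.

\subsection{Lifts and their cost}
\label{ss:lifts}

All cones are convex, closed, pointed, nonzero and of finite dimension. The
\emph{rank} $\rk C$ of a cone $C$ is the largest $k$ for which there is a
chain of faces $\{0\}=G_0\subsetneq G_1\subsetneq\dots\subsetneq G_k=C$. The
following notion of lift is that of~\cite{GPT}, and the use of chains of faces
comes from~\cite{Saunderson}.

\begin{definition}
A \emph{lift} of a convex set $E$ is a representation
\[
E=\pi\big(\Aff\cap(C_1\times\dots\times C_m)\big),
\]
where $\pi$ is an affine mapping, $\Aff$ is an affine subspace and the $C_j$
are cones. Its \emph{cost} is $\sum_j(\rk C_j-1)$. For $r\ge2$, we denote by
$\kappa_r(E)$ the least cost of a lift of $E$ whose cones all have rank at
most~$r$ (it is $+\infty$ if there is none). For a convex function~$f$, we set
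$\kappa_r(f)=\kappa_r(\epi f)$.
\end{definition}

A half-line has rank~$1$, so linear constraints and free variables cost
nothing. For any rotund norm~$\nu$, in any dimension, the cone
$\{(z,s):\nu(z)\le s\}$ has rank~$2$. Hence a formulation made of linear
constraints and of $m$ latent vectors, each subject to one constraint
$\nu_j(z^j)\le s_j$ with $\nu_j$ rotund, gives $\kappa_2\le m$. Exponential
and power cones have rank at most~$3$, and the cone of positive semidefinite
matrices of order $r$ has rank~$r$.

The number $\kappa_r(E)$ is nonincreasing in~$r$, and it does not increase
when $E$ is intersected with an affine subspace. By~\eqref{eq:latent},
\begin{equation}
\kappa_r(\LL^F)\le|\KK(F)|\qquad\text{for every rotund admissible source norm.}
\label{eq:upper}
\end{equation}
For such a norm, the unit ball
$\BB_{(k)}=\co\{x\in\BB:\ell_0(x)\le k\}$ of the generalized $k$-support norm
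satisfies $\kappa_r(\BB_{(k)})\le\binom dk$ in the same way.

\subsection{Asymptotic optimality of the variational formula}
\label{ss:main}

For $k\ge1$, let
\[
\beta_r(k)=1-2^{1-k}\sum_{j=0}^{3r-1}\binom{k-1}{j}
\]
be the probability of at least $3r$ heads in $k-1$ tosses of a fair coin.

\begin{theorem}
\label{th:main}
Let $d\ge1$ and $r\ge2$.
\begin{enumerate}
\item[(i)] For every nondecreasing $F:2^V\to\RR$ with $F(\emptyset)=0$, there
is an absolute, rotund and admissible source norm such that
\[
\sum_{K\in\KK(F)}\beta_r(|K|)\ \le\ \kappa_r(\LL^F)\ \le\ |\KK(F)| .
\]
\item[(ii)] For every $k\in V$, there is an absolute, rotund and admissible
source norm such that
\[
\beta_r(k)\binom dk\ \le\ \kappa_r(\BB_{(k)})\ \le\ \binom dk .
\]
\end{enumerate}
\end{theorem}

We postpone the proof to~\S\ref{ss:proofmain}. Observe that the source ball
itself costs at most~$1$, so the bound does not come from the length of the
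description of the norm.

\begin{corollary}
\label{co:main}
Let $d\to\infty$, and take the source norms of Theorem~\ref{th:main}(i).
\begin{enumerate}
\item[(i)] For $\ell_0$ and $r=2$, we have
$\kappa_2(\LL)=2^d-O(d^5(3/2)^d)$.
\item[(ii)] For $\ell_0$ and $2\le r\le d/13$, we have
$\kappa_r(\LL)=(1-o(1))\,2^d$.
\item[(iii)] If $r$ is fixed and $\log|\KK(F)|/\log d\to\infty$, we have
$\kappa_r(\LL^F)=(1-o(1))\,|\KK(F)|$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), we use $1-\beta_2(k)\le12\,d^5\,2^{-k}$ and
$\sum_k\binom dk2^{-k}=(3/2)^d$. For (ii), all but $o(2^d)$ sets have size
$k\ge0.49\,d$. For these, $\beta_r(k)\to1$ uniformly by the law of large
numbers, since $3/13<0.245$. For (iii), the at most $(d+1)^{k_0}$ sets of size
at most $k_0$ are negligible for each fixed~$k_0$, and $\beta_r(k)\to1$ as
$k\to\infty$.
\end{proof}

For comparison, \cite[Sect.~3]{KTR} gives $\kappa_2(\BB_{(k)})\le1$, hence
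$\kappa_2(\LL)\le d$, for every rotund source norm that is sign and
permutation invariant.

Two restrictions in these statements are necessary. First, the rank must be
limited, because $\epi\LL^F$ is a section of a single cone of
dimension~$d+2$. So the range of $r$ in Corollary~\ref{co:main}(ii) is optimal
up to a constant factor. Second, the bounds concern the envelope on the whole
ball, and not every convex function with the same values on the sphere.
Indeed, let $F_i(K)=|K\cap\{i\}|$, which has at most two closed sets. Then
$\sum_i\LL^{F_i}$ equals $\ell_0$ on the sphere, and it costs at most $2d$
by~\eqref{eq:upper}.

\section{An obstruction to lifts and source norms that display it}
\label{sec:proof}

In~\S\ref{ss:obstruction}, we show that certain families of curves cost one
unit per curve. In~\S\ref{ss:norms}, we place one such curve in most of the
subspaces~$\Flat_K$. In~\S\ref{ss:proofmain}, we prove Theorem~\ref{th:main}.

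We fix $r\ge2$. Let $U$ be the set of real polynomials $P$ of degree at
most~$r-1$ such that $|P|\le1$ on~$[0,1]$. It is a compact neighborhood of~$0$
in a space of dimension~$r$. We set
\[
\gamma(\lambda,\theta)=
\big(1,\lambda,\dots,\lambda^{2r-2},\ \theta,\theta\lambda,\dots,
\theta\lambda^{r-1},\ \theta^2\big)\in\RR^{3r}.
\]
Expanding the square defines a vector $c(P)\in\RR^{3r}$, continuous in~$P$ and
with last entry~$1$, such that
\begin{equation}
\ps{c(P)}{\gamma(\lambda,\theta)}=(P(\lambda)-\theta)^2,
\qquad\forall\lambda,\theta\in\RR .
\label{eq:square}
\end{equation}

\subsection{An obstruction to lifts of small cost}
\label{ss:obstruction}

Coloring by the dimensions of generated faces is the idea of Averkov
\cite{Averkov} and Saunderson \cite{Saunderson}. In place of Ramsey's theorem,
we use the Hales--Jewett theorem \cite{HJ}: \emph{for every finite set $T$ and
every number of colors, there is an integer $M$ such that every coloring
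of~$T^M$ has a monochromatic line.} A line consists of the $|T|$ words
obtained by fixing the letters outside a nonempty set of positions, and by
putting one common letter in all these positions.

\begin{proposition}
\label{pr:obstruction}
Let $E$ be a convex set and let $\Lambda\subset[0,1]$ be finite and nonempty.
Suppose that there are points $\xi(\lambda,\theta)\in E$, for
$\lambda\in\Lambda$ and $\theta\in[-1,1]$, and affine functions $\varphi_P$
nonnegative on~$E$, for $P\in U$, such that
\[
\varphi_P\big(\xi(\lambda,\theta)\big)=0\iff\theta=P(\lambda).
\]
Then $\kappa_r(E)\ge|\Lambda|$.
\end{proposition}

\begin{proof}
Let $E=\pi(\Aff\cap C)$, where $C=C_1\times\dots\times C_m$ and
$\rk C_j\le r$. Choose $b(\lambda,\theta)\in\Aff\cap C$ with
$\pi(b(\lambda,\theta))=\xi(\lambda,\theta)$. For $P\in U$, let $G_j(P)$ be
the smallest face of $C_j$ that contains the points $b_j(\mu,P(\mu))$,
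$\mu\in\Lambda$. We use two standard facts \cite[\S18]{Rockafellar}. The
average of these points lies in the relative interior of~$G_j(P)$, and two
nested faces of equal dimension are equal.

\medskip\noindent$\bullet$ \emph{A monochromatic configuration.}
For $B\subset\Lambda$ with $|B|\le r-1$, and $\lambda\in\Lambda\setminus B$,
let
\[
R_{B,\lambda}(X)=\prod_{\mu\in B}\frac{X-\mu}{\lambda-\mu}.
\]
This polynomial has degree at most $r-1$, vanishes on~$B$ and equals $1$
at~$\lambda$. Let $T$ consist of $0$ and of all the $R_{B,\lambda}$; it
contains $R_{\emptyset,\lambda}=1$. Give to $P\in U$ the color
$(\dim G_j(P))_{j\le m}$. There are finitely many colors, and we take $M$ from
the Hales--Jewett theorem. For $\delta>0$ small enough,
$\delta(w_1+\dots+w_M)\in U$ for every word $w\in T^M$, and we give to $w$ the
color of this polynomial. A monochromatic line yields $P\in U$ and $h>0$ such
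that
\begin{equation}
P+hR\in U\quad\text{and}\quad\dim G_j(P+hR)=\dim G_j(P),
\qquad\forall R\in T,\ \forall j .
\label{eq:mono}
\end{equation}

\noindent$\bullet$ \emph{Generators of the faces.}
If $G_j(P)=C_j$, we set $B_j=\emptyset$. Otherwise, we select elements
$\mu\in\Lambda$ one at a time, each point $b_j(\mu,P(\mu))$ strictly enlarging
the face generated so far, until this face is~$G_j(P)$. We call $B_j$ the set
of selected elements. As $C_j$ extends the resulting chain of faces, we have
$|B_j|\le\rk C_j-1\le r-1$ in both cases. It remains to prove that the sets
$B_j$ cover~$\Lambda$.

\medskip\noindent$\bullet$ \emph{The sets $B_j$ cover $\Lambda$.}
Suppose that $\lambda\in\Lambda$ lies in no~$B_j$, and let
$b'=b(\lambda,P(\lambda)+h)$. We claim that $b'_j\in G_j(P)$ for all~$j$. This
is clear if $G_j(P)=C_j$. Otherwise, let $P_j=P+hR_{B_j,\lambda}$. Since
$P_j=P$ on~$B_j$, we have $G_j(P_j)\supset G_j(P)$, with equality
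by~\eqref{eq:mono}. Since $P_j(\lambda)=P(\lambda)+h$, we have
$b'_j\in G_j(P_j)$, and the claim follows.

Let $\bar b$ be the average of the $b(\mu,P(\mu))$, $\mu\in\Lambda$. Each
$\bar b_j$ is in the relative interior of~$G_j(P)$. By the claim,
$\bar b+\eta(\bar b-b')\in\Aff\cap C$ for some $\eta>0$. As
$\varphi_P(\pi(\bar b))=0$, we get
\[
0\le\varphi_P\big(\pi(\bar b+\eta(\bar b-b'))\big)
=-\eta\,\varphi_P\big(\xi(\lambda,P(\lambda)+h)\big)<0,
\]
a contradiction.
\end{proof}

\subsection{Construction of the source norm}
\label{ss:norms}

Given $g_1,\dots,g_d\in\RR^{3r}$, we say that $K\subset V$ is \emph{spanning}
if every vector of $\RR^{3r}$ is a nonnegative combination of the $g_i$,
$i\in K$. The norm below is a maximum of weighted $\ell_p$ norms, with $p$
close to~$1$.

\begin{proposition}
\label{pr:norm}
Let $\KK\subset\KK(F)$ be a family of spanning sets, and let
$\lambda_K\in[0,1]$ for $K\in\KK$. There exist an absolute, rotund and
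admissible source norm, numbers $\tau,\varepsilon>0$, vectors
$x^K(\theta)\in\BB$ with support~$K$, and vectors $y(P)\in\RR^d$, such that,
for all $K\in\KK$, $\theta\in[-1,1]$ and $P\in U$,
\begin{subequations}
\begin{align}
\ps{x}{y(P)}&\le1+\tau F(\supp(x)),\qquad\forall x\in\BB,
\label{eq:valid}\\
\ps{x^K(\theta)}{y(P)}&=\big(1+\tau F(K)\big)
\big(1-\varepsilon^2(P(\lambda_K)-\theta)^2\big).
\label{eq:tight}
\end{align}
\end{subequations}
\end{proposition}

\begin{proof}
We write $g(x)=\sum_ix_ig_i$.

\medskip\noindent$\bullet$ \emph{The vectors $x^K(\theta)$ and $y(P)$.}
Let $K\in\KK$. As $-\sum_{i\in K}g_i$ is a nonnegative combination of the
$g_i$, $i\in K$, there is a probability vector $q^K$ with support~$K$ such
that $g(q^K)=0$. The mapping $g:\Flat_K\to\RR^{3r}$ is onto, so it has a
linear right inverse~$S_K$. After replacing $S_Kw$ by
$S_Kw-\ps{\one}{S_Kw}q^K$, we have
\begin{equation}
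g(S_Kw)=w\quad\text{and}\quad\ps{\one}{S_Kw}=0,\qquad\forall w\in\RR^{3r}.
\label{eq:inverse}
\end{equation}
Set $s_J=1+\tau F(J)$ for $J\subset V$. We fix $\tau>0$ so small that
\begin{equation}
s_K\sum_{i\in J}q^K_i<s_J,\qquad\forall K\in\KK,\ \forall J\neq K .
\label{eq:gap0}
\end{equation}
This is possible. If $J\supsetneq K$, then $s_K<s_J$ because $K$ is closed. If
$J\not\supset K$, then $\sum_{i\in J}q^K_i<1\le s_J$, and $s_K\to1$ as
$\tau\to0$. We now define
\[
x^K(\theta)=s_K\big(q^K+\varepsilon S_K\gamma(\lambda_K,\theta)\big),
\qquad y_i(P)=1-\varepsilon\ps{g_i}{c(P)} .
\]
By~\eqref{eq:inverse}, we have $\ps{\one}{x^K(\theta)}=s_K$ and
$g(x^K(\theta))=\varepsilon s_K\gamma(\lambda_K,\theta)$. Together
with~\eqref{eq:square}, this gives~\eqref{eq:tight}. By compactness
and~\eqref{eq:gap0}, we can fix $\varepsilon>0$ so small that, for all
$\theta$ and~$P$, the vector $y(P)$ is positive, the vector $x^K(\theta)$ is
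positive on~$K$, and
\begin{equation}
\sum_{i\in J}x^K_i(\theta)\,y_i(P)<s_J,\qquad\forall K\in\KK,\ \forall J\ne K .
\label{eq:gap}
\end{equation}

\noindent$\bullet$ \emph{The norm.}
For $\emptyset\ne J\subset V$ and $P\in U$, we define $u=u^{J,P}$ by
$u=x^J(P(\lambda_J))$ if $J\in\KK$, and by
$u=s_J\one_J/\ps{\one_J}{y(P)}$ otherwise. In both cases, $u\in\Flat_J$ is
positive on~$J$, depends continuously on~$P$, and satisfies
$\ps{u}{y(P)}=s_J$. Hence the weights $\mu_i=u_iy_i(P)/s_J$, $i\in J$, are
positive with sum~$1$. For $p\in\,]1,2]$, we set
\begin{equation}
\nu_{J,P}(x)^p=\sum_{i\in J}\mu_i\Big|\frac{x_i}{u_i}\Big|^p
+(p-1)\sum_{i\notin J}|x_i|^p,
\qquad\nm{x}=\max_{J\ne\emptyset,\ P\in U}\nu_{J,P}(x).
\label{eq:norm}
\end{equation}
Each $\nu_{J,P}$ is an absolute rotund norm, strictly increasing in
every~$|x_i|$. The same holds for $\nm{\cdot}$, because the maximum is
attained. If $x_i=0$, then $\nm{x+te_i}^p\le\nm{x}^p+O(|t|^p)$, where $e_i$ is
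the $i$th basis vector. So $\nm{\cdot}$ is admissible by Lemma~\ref{le:osm}.

If $x\in\BB$ has support $J\ne\emptyset$, Jensen's inequality gives
\[
\frac{\ps{x}{y(P)}}{s_J}=\sum_{i\in J}\mu_i\frac{x_i}{u_i}\le\nu_{J,P}(x)\le1 .
\]
This proves~\eqref{eq:valid}, the case $x=0$ being trivial.

\medskip\noindent$\bullet$ \emph{The curves lie in $\BB$ for $p$ close to $1$.}
We must check that $\nu_{J,P}(x^K(\theta))\le1$. If $J\ne K$, then, as
$p\to1$, the number $\nu_{J,P}(x^K(\theta))^p$ tends to
$\sum_{i\in J}x_i^K(\theta)y_i(P)/s_J$, uniformly in $(\theta,P)$. The maximum
of this limit is less than~$1$ by~\eqref{eq:gap}.

If $J=K$, we set $\Delta=\theta-P(\lambda_K)$ and $\rho_i=x^K_i(\theta)/u_i$
for $i\in K$. Since $u=x^K(P(\lambda_K))$, there is a constant $L$,
independent of $p$, $K$, $\theta$ and~$P$, such that $|\rho_i-1|\le L|\Delta|$.
Moreover, $\sum_i\mu_i(\rho_i-1)=-\varepsilon^2\Delta^2$ by~\eqref{eq:tight}.
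For $\rho>0$, the concavity of $\rho^{p-1}$ gives
\[
\rho^p\le\rho\big(1+(p-1)(\rho-1)\big)=1+p(\rho-1)+(p-1)(\rho-1)^2 .
\]
Therefore
\[
\nu_{K,P}(x^K(\theta))^p=\sum_{i\in K}\mu_i\rho_i^p
\le1-\big(p\,\varepsilon^2-(p-1)L^2\big)\Delta^2,
\]
which is at most $1$ as soon as $(p-1)L^2\le\varepsilon^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{ss:proofmain}

\begin{proof}
The upper bounds were given in~\S\ref{ss:lifts}. By Wendel's theorem
\cite{Wendel}, $k$ independent standard Gaussian vectors of $\RR^n$ lie in a
common half-space through the origin with probability
$2^{1-k}\sum_{j=0}^{n-1}\binom{k-1}{j}$. Hence, for independent Gaussian
$g_1,\dots,g_d\in\RR^{3r}$, a nonempty set $K$ is spanning with
probability~$\beta_r(|K|)$.

\medskip\noindent$\bullet$ (i)
By taking expectations, we can fix the $g_i$ so that the family $\KK$ of
spanning sets in $\KK(F)$ has at least $\sum_{K\in\KK(F)}\beta_r(|K|)$
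members. If $\KK$ is empty, the Euclidean norm will do. Otherwise, we choose
distinct numbers $\lambda_K\in[0,1]$ and we take the norm of
Proposition~\ref{pr:norm}. We set
\[
\xi(\lambda_K,\theta)=\big(x^K(\theta),F(K)\big),\qquad
\varphi_P(x,t)=1+\tau t-\ps{x}{y(P)} .
\]
By~\eqref{eq:epi} and~\eqref{eq:valid}, these points lie in $\epi\LL^F$, and
$\varphi_P$ is nonnegative on this set. By~\eqref{eq:tight},
$\varphi_P(\xi(\lambda_K,\theta))$ is a positive multiple of
$(P(\lambda_K)-\theta)^2$. Proposition~\ref{pr:obstruction} gives
$\kappa_r(\LL^F)\ge|\KK|$.

\medskip\noindent$\bullet$ (ii)
We take for $F$ the cardinality, and we fix the $g_i$ so that the family $\KK$
of spanning sets of size $k$ has at least $\beta_r(k)\binom dk$ members. The
same argument applies to $E=\BB_{(k)}$, with
$\xi(\lambda_K,\theta)=x^K(\theta)$ and $\varphi_P(x)=1+\tau k-\ps{x}{y(P)}$.
\end{proof}

\section{Lower bounds near and at the Euclidean norm}
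\label{sec:euclid}

The norm~\eqref{eq:norm} is a maximum over exponentially many sets.
In~\S\ref{ss:near}, we show that, for fixed~$r$, an explicit norm with a
description of linear size already forces a constant fraction of the $2^d$
latent vectors. In~\S\ref{ss:at}, we obtain an exponential bound for the
Euclidean norm~$\nm{\cdot}_2$.

\subsection{The $\ell_0$ pseudonorm and almost Euclidean source norms}
\label{ss:near}

\begin{theorem}
\label{th:near}
Let $r\ge2$, $d>3r$ and $\eta>0$. There is an absolute and admissible source
norm (which is not rotund) such that
\begin{enumerate}
\item[(i)] $\nm{x}_2\le\nm{x}\le(1+\eta)\nm{x}_2$ for all $x\in\RR^d$,
\item[(ii)] the ball $\BB$ has a lift with $d+1$ second-order cones of
dimension~$3$ and $O(rd)$ half-lines,
\item[(iii)] the convex envelope of $\ell_0$ on $\BB$ satisfies
$\kappa_r(\LL)\ge2^{d-3r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
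Let $n=d-3r$, and let $\alpha\ge d$ and $\delta\in\,]0,1[$ be parameters. For
$\zeta\in\{0,1\}^n$, we set $\lambda(\zeta)=\sum_i2^{-i}\zeta_i$. These are
$2^n$ distinct numbers in~$[0,1]$.

\medskip\noindent$\bullet$ \emph{An auxiliary convex set.}
We use the classical linearization of a product with a binary variable
\cite{McCormick}. Given $\zeta\in[0,1]^n$, we write $v\to v'$ if there are
numbers $q_1,\dots,q_n$ such that
\[
v'=\sum_i2^{-i}q_i,\qquad|q_i|\le\zeta_i,\qquad|v-q_i|\le1-\zeta_i .
\]
This implies $|v|,|v'|\le1$. When $\zeta$ is binary and $|v|\le1$, it is
equivalent to $v'=\lambda(\zeta)v$. Let $Q_0$ be the compact convex set of
pairs $(\zeta,w)$, with $\zeta\in[0,1]^n$ and
$w=(l_1,\dots,l_{2r-2},\theta_0,\dots,\theta_{r-1},\sigma)\in\RR^{3r-1}$, such
that
\[
1\to l_1\to\dots\to l_{2r-2},\qquad
\theta_0\to\dots\to\theta_{r-1},\qquad\theta_0^2\le\sigma\le1 .
\]
For binary $\zeta$, these conditions mean that
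\begin{equation}
(1,w)=\gamma(\lambda(\zeta),\theta_0)+(0,\dots,0,\sigma-\theta_0^2),
\qquad\theta_0^2\le\sigma\le1 .
\label{eq:binary}
\end{equation}
We define
\[
Q=\Big\{\big(\zeta,\ \alpha^2\one+w,\ \alpha^2-\ps{\one}{\zeta}-\ps{\one}{w}\big):
(\zeta,w)\in Q_0\Big\}\subset\RR_+^d .
\]
The entries of a point of $Q$ have sum $\varrho^2$, where
$\varrho=\alpha\sqrt{3r}$. Its last $3r$ entries lie in
$[\alpha^2-d,\alpha^2+d]\subset[(\alpha-1)^2,(\alpha+1)^2]$.

\medskip\noindent$\bullet$ \emph{The norm.}
Let $\psi_i(s)=s^2$ for $i\le n$, and
$\psi_i(s)=\max\{s^2,\,2\alpha|s|-\alpha^2+1\}$ for $i>n$. The latter function
replaces the parabola by its chord when $\alpha-1\le|s|\le\alpha+1$, and it
lies between $s^2$ and~$s^2+1$. With $\Psi(x)=(\psi_i(x_i))_{i\in V}$, and
with $\dist_1$ the $\ell_1$ distance, we set
\[
\Phi(x)=\ps{\one}{\Psi(x)}+\delta\dist_1(\Psi(x),Q),\qquad
\BB=\{x:\Phi(x)\le\varrho^2\}.
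\]
The function $v\mapsto\ps{\one}{v}+\delta\dist_1(v,Q)$ is convex and strictly
increasing in each entry. Hence $\Phi$ is convex, depends only on~$|x|$, and
is strictly increasing in each~$|x_i|$. Moreover,
$\Phi(0)=\delta\varrho^2<\varrho^2$ and
\begin{equation}
\nm{x}_2^2\le\Phi(x)\le(1+\delta)\big(\nm{x}_2^2+3r\big)+\delta\varrho^2 .
\label{eq:sandwich}
\end{equation}
So $\BB$ is the unit ball of an absolute norm, strictly increasing in
each~$|x_i|$. If $\nm{x}=1$, $x_i=0$ and $|t|\le1$, then
$\Phi(x+te_i)\le\varrho^2+2t^2$, and the convexity of $\Phi$ on the ray
through $x+te_i$ gives
\[
\nm{x+te_i}\le\frac{\Phi(x+te_i)-\Phi(0)}{\varrho^2-\Phi(0)}\le1+O(t^2).
\]
The norm is therefore admissible by Lemma~\ref{le:osm}.

By~\eqref{eq:sandwich}, $\BB$ lies between the Euclidean balls of radii
$\varrho\big(\frac{1-\delta}{1+\delta}-\alpha^{-2}\big)^{1/2}$ and~$\varrho$.
For $\delta$ small and $\alpha$ large, the norm $\varrho\nm{\cdot}$ thus
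satisfies~(i). This rescaling affects neither (ii) nor~(iii), so we go on
with~$\BB$. Item~(ii) holds because $x\in\BB$ if and only if there are
$v\ge\Psi(x)$ and $v'\in Q$ with
$\ps{\one}{v}+\delta\nm{v-v'}_1\le\varrho^2$.

\medskip\noindent$\bullet$ \emph{A face of the epigraph.}
For a real number $s$, we have
\begin{align*}
\ell_0(s)+\psi_i(s)&\ge2s&&(i\le n),&&\text{with equality iff }s\in\{0,1\},\\
\ell_0(s)+\psi_i(s)&\ge2\alpha s-\alpha^2+2&&(i>n),&&\text{with equality iff }|s-\alpha|\le1 .
\end{align*}
On $\BB$, we have $\ps{\one}{\Psi(x)}\le\varrho^2$, with equality if and only
if $\Psi(x)\in Q$. By summation, every $x\in\BB$ satisfies
\[
\ell_0(x)\ge h(x)=2\sum_{i\le n}x_i+\sum_{i>n}(2\alpha x_i-\alpha^2+2)-\varrho^2,
\]
with equality exactly on the set
\[
X=\big\{x\in\{0,1\}^n\times[\alpha-1,\alpha+1]^{3r}:\Psi(x)\in Q\big\}\subset\BB .
\]
By~\eqref{eq:epi}, the set $E=\epi\LL\cap\{t=h(x)\}$ is the convex hull of the
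points $(x,h(x))$, $x\in X$.

The mapping $\Psi$ is a bijection from $X$ to the points of $Q$ with
binary~$\zeta$. On~$X$, the corresponding vector $w$ is given by an affine
mapping~$w(x)$, since $\psi_i$ is affine on $[\alpha-1,\alpha+1]$ for $i>n$.
We set $\varphi_P(x,t)=\ps{c(P)}{(1,w(x))}$. By~\eqref{eq:square}
and~\eqref{eq:binary},
\[
\varphi_P(x,h(x))=\big(P(\lambda(\zeta))-\theta_0\big)^2+\sigma-\theta_0^2\ge0,
\qquad\forall x\in X,
\]
so $\varphi_P\ge0$ on~$E$. Let $\xi(\lambda(\zeta),\theta)=(x,h(x))$, where
$x\in X$ corresponds to $\zeta$, $\theta_0=\theta$ and $\sigma=\theta^2$.
Proposition~\ref{pr:obstruction} gives $\kappa_r(\LL)\ge\kappa_r(E)\ge2^n$.
\end{proof}

\subsection{The Euclidean source norm}
\label{ss:at}

For the Euclidean norm, \eqref{eq:latent} is a second-order cone program, and
we compare it with all other such programs. Let $\ksoc(f)$ be the least number
of second-order cones $\{(s,z):\nm{z}_2\le s\}$, of any dimensions, in a lift
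of $\epi f$ whose other cones are half-lines.

Let $k\ge1$, $n=3k$ and $d=2n$. We identify $V$ with
$\{1,\dots,n\}\times\{0,1\}$. For $a\in\{0,\dots,2^k-1\}$, let
$\zeta(a)\in\{0,1\}^n$ list the $k$ binary digits of~$a$ and then the $2k$
binary digits of~$a^2$, the least significant first. We set
\begin{equation}
K_a=\{(i,\zeta_i(a)):1\le i\le n\},\qquad
F(J)=\min\big(\{a:J\subset K_a\}\cup\{2^k\}\big).
\label{eq:F}
\end{equation}
This function is nondecreasing, with $F(\emptyset)=0$ and $F(K_a)=a$. Its
closed sets are $V$ and the sets~$K_a$. The next result says that
\eqref{eq:latent}, restricted to these sets, is optimal within one cone.

\begin{theorem}
\label{th:euclid}
For $d=6k$, the Euclidean source norm and the set function~\eqref{eq:F}, we
have $2^{d/6}\le\ksoc(\LL^F)\le2^{d/6}+1$.
\end{theorem}

We use two facts from real algebraic geometry \cite{BCR,vdD}. A semialgebraic
set-valued mapping with nonempty values has a semialgebraic selection. A
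semialgebraic function on an open set is \emph{Nash}, that is, analytic and
algebraic over the rational functions, on a dense open subset. The
factorization in the proof is that of \cite{GPT}. Studying it through
algebraic functions on a small open set follows Scheiderer \cite{Scheiderer}.

\begin{proof}
The upper bound comes from~\eqref{eq:latent}. For the lower bound, we show
that each $a$ needs a cone of its own.

\medskip\noindent$\bullet$ \emph{Hyperplanes that touch all the sets $K_a$.}
Define $\alpha=(1,2,\dots,2^{k-1},0,\dots,0)$ and
$\alpha'=(0,\dots,0,1,2,\dots,2^{2k-1})$ in~$\RR^n$, so that
$\ps{\alpha}{\zeta(a)}=a$ and $\ps{\alpha'}{\zeta(a)}=a^2$. For a positive
vector $u\in\RR^n$, let $s(u)=(u_1+\dots+u_n)^{1/2}$. Let $\Omega$ be the open
set of positive vectors $v$ with $s(v)<1$. For $v\in\Omega$, we define a
positive vector $y=y(v)\in\RR^d$ by
\[
y_{(i,0)}^2=v_i,\qquad y_{(i,1)}^2=v_i+2s(v)\alpha_i+\alpha'_i .
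\]
The squares of the entries of $y$ on $K_a$ form a vector $u^a(v)\in\RR^n$, and
\begin{equation}
u^a_i(v)=v_i+\zeta_i(a)\big(2s(v)\alpha_i+\alpha'_i\big),\qquad
\nm{y_{K_a}}_2=s(u^a(v))=s(v)+a .
\label{eq:ua}
\end{equation}
From $u^a$ we recover $s(v)$, and then~$v$, by~\eqref{eq:ua}. So $u^a$ is a
Nash diffeomorphism from $\Omega$ onto an open set. We also have
\[
\nm{y}_2^2=2s(v)^2+2s(v)(2^k-1)+4^k-1\le(s(v)+2^k)^2 .
\]
Hence $\nm{y_J}_2\le s(v)+F(J)$ for all $J\subset V$. By~\eqref{eq:epi}, the
affine function $\varphi_v(x,t)=s(v)+t-\ps{x}{y(v)}$ is nonnegative
on~$\epi\LL^F$.

For a positive vector $\tilde u\in\RR^n$, let
$\xi^a(\tilde u)=(x,a)\in\epi\LL^F$, where $x\in\Flat_{K_a}$ is the unit
vector with entries $\sqrt{\tilde u_i}/s(\tilde u)$. Then
\begin{equation}
\varphi_v\big(\xi^a(\tilde u)\big)
=s(u)-\sum_{i=1}^n\frac{\sqrt{\tilde u_i}}{s(\tilde u)}\sqrt{u_i},
\qquad\text{where }u=u^a(v).
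\label{eq:slack}
\end{equation}
In particular, $\varphi_v$ vanishes at $\xi^a(u^a(v))$ for every~$a$.

\medskip\noindent$\bullet$ \emph{Factorization.}
Let $\epi\LL^F=\pi(\Aff\cap C)$, where $C=\prod_jC_j$ is a product of
half-lines and second-order cones. We replace $C$ by its smallest face
containing $\Aff\cap C$. Each factor is then kept, reduced to a half-line or
deleted, so we may assume that $\Aff$ meets the interior of~$C$. The minimum
of $\varphi_v\circ\pi$ on $\Aff\cap C$ is~$0$, and $C$ is self-dual. By strong
conic duality, there is $f(v)\in C$ such that $\varphi_v(\pi(b))=\ps{f(v)}{b}$
for all $b\in\Aff$. We choose $f$ semialgebraic. We also choose a
semialgebraic right inverse of $\pi:\Aff\cap C\to\epi\LL^F$, and we call $b^a$
its composition with~$\xi^a$. Like~$\xi^a$, the mapping $b^a$ is constant
along rays.

There is an open ball $\Omega'\subset\Omega$ on which all the blocks $f_j$ and
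$b^a_j\circ u^a$ are Nash, each of them being either identically zero or
nowhere zero. We say that $j$ \emph{serves}~$a$ if both $f_j$ and
$b^a_j\circ u^a$ are nonzero on~$\Omega'$. The nonnegative numbers
$\ps{f_j(v)}{b^a_j(u^a(v))}$ have sum $\varphi_v(\xi^a(u^a(v)))=0$, so they
all vanish. Therefore, if $j$ serves~$a$, then $C_j$ is a second-order cone
and, on~$\Omega'$,
\[
f_j=\sigma_j\cdot(1,-\omega_j),\qquad
b^a_j\circ u^a=\sigma^a_j\cdot(1,\omega_j),\qquad\nm{\omega_j}_2=1,
\]
where $\sigma_j,\sigma^a_j>0$ and $\omega_j$ are Nash. The direction
$\omega_j$ is determined by~$f_j$, so it does not depend on~$a$. For all
$v,\tilde v\in\Omega'$, we obtain
\begin{equation}
\varphi_v\big(\xi^a(u^a(\tilde v))\big)
=\sum_{j\text{ serving }a}\sigma_j(v)\,\sigma^a_j(\tilde v)
\big(1-\ps{\omega_j(v)}{\omega_j(\tilde v)}\big).
\label{eq:factor}
\end{equation}

From now on, we fix $a$ and we regard all these functions as functions of
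$u=u^a(v)$, on the connected open set $W=u^a(\Omega')$. We write $\partial_D$
for the derivative in a constant direction~$D$, and
$\mathcal E=\sum_iu_i\,\partial/\partial u_i$.

\medskip\noindent$\bullet$ \emph{A shared cone is invariant under a translation.}
Suppose that $j$ serves both $a$ and $a'\ne a$. By~\eqref{eq:ua}, there are
constant vectors $D$ and $D'$ such that
\[
u^{a'}=u+s(v)D+D',\qquad\ps{\one}{D}=2(a'-a)\ne0 .
\]
We claim that $\partial_D\omega_j=0$. As $b^a$ is constant along rays, we have
$\mathcal E\omega_j=0$. As $b^{a'}$ is constant along rays, $\omega_j$ is also
constant along the flow $\dot u^{a'}=u^{a'}$. Along this flow,
$s(v)+a'=s(u^{a'})$ has derivative $(s(v)+a')/2$. Using $s(v)=s(u)-a$, we get
\[
\dot u=u^{a'}-\tfrac12(s(v)+a')D=u+\tfrac12s(u)D+D'',
\qquad D''=D'-\tfrac12(a+a')D .
\]
Hence
\[
\tfrac12\,s(u)\,\partial_D\omega_j+\partial_{D''}\omega_j=0 .
\]
We apply $\mathcal E$ to this identity. Since $\mathcal Es=s/2$, and since
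$\mathcal E\partial_Y\omega_j=-\partial_Y\omega_j$ for every constant
vector~$Y$, we obtain
\[
-\tfrac14\,s(u)\,\partial_D\omega_j-\partial_{D''}\omega_j=0 .
\]
The sum of the two identities proves the claim.

\medskip\noindent$\bullet$ \emph{Some cone serves only $a$.}
Suppose, on the contrary, that every $j$ serving $a$ also serves another
index. Let $\mathbb M$ be the field of fractions of the Nash functions on~$W$.
Let $\mathbb L$ be the subfield generated over $\RR(u_1,\dots,u_n)$ by the
functions $\sqrt{u_i}$ and by the components of the~$\omega_j$, for $j$
serving~$a$. Each generator has zero derivative in some direction $D$ with
$\ps{\one}{D}\ne0$. For $\omega_j$, this is the claim above. For~$\sqrt{u_i}$,
we take $D=e_{i'}$ with $i'\ne i$. By Lemma~\ref{le:field}, the function
$s=s(u)$ is not in~$\mathbb L$. So there is an $\mathbb L$-linear mapping
$\chi:\mathbb M\to\mathbb L$ with $\chi(1)=0$ and $\chi(s)=1$.

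For each fixed $\tilde u\in W$, the right hand sides of \eqref{eq:slack}
and~\eqref{eq:factor} are the same element of~$\mathbb M$. Applying~$\chi$, we
get
\[
1=\sum_{j\text{ serving }a}\chi(\sigma_j)\,\sigma^a_j(\tilde u)
\big(1-\ps{\omega_j}{\omega_j(\tilde u)}\big).
\]
The fractions $\chi(\sigma_j)$ do not depend on~$\tilde u$. We choose
$\tilde u$ where their denominators do not vanish, and we evaluate at
$u=\tilde u$. This gives $1=0$, a contradiction.

Thus each of the $2^k$ indices $a$ is served by a second-order cone that
serves no other index.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For rotund source norms that satisfy the assumptions of~\cite{CDL}, the
variational formula for~$\LL^F$ has one general improvement, which is to
discard the sets that are not closed. When the number of closed sets is
superpolynomial, we have shown that no exact lift over cones of bounded rank
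does asymptotically better in the worst case, even with free linear
constraints. For~$\ell_0$, almost all the $2^d$ latent vectors are needed. The
short formulations known for symmetric norms are also unstable: an arbitrarily
small perturbation of the Euclidean norm raises $\kappa_2(\LL)$ from at most
$d$ to at least~$2^{d-6}$.

Our bounds do not cover approximate formulations, nor semidefinite blocks of
unrestricted order. For the Euclidean norm, we have not determined the worst
case of $\ksoc(\LL^F)$ over all nondecreasing~$F$. When $6$ divides~$d$, it
lies between $2^{d/6}$ and~$2^d$.

\appendix

\section{A criterion for orthant-strict monotonicity}

\begin{lemma}
\label{le:osm}
Let $\nm{\cdot}$ be an absolute norm that is strictly increasing in
each~$|x_i|$. Suppose that $\nm{x+te_i}\le1+o(t)$ as $t\downarrow0$, whenever
$\nm{x}=1$ and $x_i=0$. Then $\nm{\cdot}$ is admissible.
\end{lemma}

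\begin{proof}
Only the dual norm $\nm{\cdot}_\star$ has to be examined. As it is absolute,
it suffices to consider $0\le y\le y'$ with $y_i<y'_i$ for some~$i$. Choose
$x\ge0$ with $\nm{x}=1$ and $\ps{x}{y}=\nm{y}_\star$. If $x_i>0$, then
$\nm{y'}_\star\ge\ps{x}{y'}>\nm{y}_\star$. If $x_i=0$, then, for small $t>0$,
\[
\nm{y'}_\star\ge\frac{\ps{x+te_i}{y'}}{\nm{x+te_i}}
\ge\frac{\nm{y}_\star+ty'_i}{1+o(t)}>\nm{y}_\star .\qedhere
\]
\end{proof}

\section{A lemma on algebraic functions}

\begin{lemma}
\label{le:field}
Let $W\subset\,]0,+\infty[^n$ be open, connected and nonempty. Let
$\phi_1,\dots,\phi_m$ be Nash functions on~$W$ such that
$\partial_{D_j}\phi_j=0$, for some vectors $D_j$ with $\ps{\one}{D_j}\neq0$.
Then $H=u_1+\dots+u_n$ is not a square in the field
$\mathbb L=\RR(u)(\phi_1,\dots,\phi_m)$.
\end{lemma}

\begin{proof}
Let $\Bbbk$ be an algebraic closure of $\RR(u_1,\dots,u_{n-1})$. We regard
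$\RR(u)=\RR(u_1,\dots,u_{n-1})(H)$ as a subfield of the field $\Bbbk((H))$ of
Laurent series, in which $H$ is not a square. It suffices to extend this
embedding to~$\mathbb L$.

Fix $j$, and let $l=(l_1,\dots,l_{n-1})$ be a basis of the linear forms that
vanish at~$D_j$. Then $(l,H)$ is a system of linear coordinates, in which
$\phi_j$ is locally independent of~$H$. By expanding in powers of $H$ a
polynomial relation satisfied by~$\phi_j$, we see that $\phi_j$ is algebraic
over~$\RR(l)$. Let $\Pi_j$ be its monic minimal polynomial over this field.

No nonzero polynomial in $l$ is divisible by~$H$, so every nonzero element of
$\RR(l)$ is a unit of~$\Bbbk[[H]]$. Hence the coefficients of $\Pi_j$ lie in
$\Bbbk[[H]]$, and its discriminant is a unit. The reduction of $\Pi_j$ modulo
$H$ thus has simple roots, and $\Pi_j$ splits over $\Bbbk[[H]]$ by Hensel's
lemma.

Now embed $\mathbb L$, over $\RR(u)$, in an algebraic closure of~$\Bbbk((H))$.
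Each $\phi_j$ is sent to a root of~$\Pi_j$. So the image of $\mathbb L$ lies
in~$\Bbbk((H))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFS} A.~Argyriou, R.~Foygel and N.~Srebro.
Sparse prediction with the $k$-support norm. arXiv:1204.5043, 2012.

\bibitem{Averkov} G.~Averkov.
Optimal size of linear matrix inequalities in semidefinite approaches to
polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.}, 3:128--151, 2019.

\bibitem{BCDL} T.~Bittar, J.-P. Chancelier and M.~De~Lara.
Best convex lower approximations of the $\ell_0$ pseudonorm on unit balls.
arXiv:2105.14983, 2021.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CDL} J.-P. Chancelier and M.~De~Lara.
Constant along primal rays conjugacies and generalized convexity for functions
of the support. arXiv:2010.13323, 2020.

\bibitem{CDL2} J.-P. Chancelier and M.~De~Lara.
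Capra-convexity, convex factorization and variational formulations for the
$\ell_0$ pseudonorm. arXiv:2002.01314, 2020.

\bibitem{CDDP} J.-P. Chancelier, M.~De~Lara, A.~Deza and L.~Pournin.
Geometry of sparsity-inducing norms. arXiv:2501.08651, 2025.

\bibitem{CDF} M.~Conforti, M.~Di~Summa and Y.~Faenza.
Balas formulation for the union of polytopes is optimal.
arXiv:1711.00891, 2017.

\bibitem{vdD} L.~van den Dries.
\emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{Fawzi} H.~Fawzi.
On representing the positive semidefinite cone using the second-order cone.
\emph{Math. Program.}, 175:109--118, 2019.

\bibitem{FP} H.~Fawzi and P.~A. Parrilo.
Exponential lower bounds on fixed-size psd rank and semidefinite extension
complexity. arXiv:1311.2571, 2013.

\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary and R.~de~Wolf.
Exponential lower bounds for polytopes in combinatorial optimization.
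\emph{J. ACM}, 62(2), 2015.

\bibitem{GX} A.~G\'omez and W.~Xie.
A note on quadratic constraints with indicator variables: convex hull
description and perspective relaxation. arXiv:2209.01433, 2022.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo and R.~R. Thomas.
Lifts of convex sets and cone factorizations.
\emph{Math. Oper. Res.}, 38:248--264, 2013.

\bibitem{HJ} A.~W. Hales and R.~I. Jewett.
Regularity and positional games.
\emph{Trans. Amer. Math. Soc.}, 106:222--229, 1963.

\bibitem{KTR} J.~Kim, M.~Tawarmalani and J.-P.~P. Richard.
Convexification of permutation-invariant sets and an application to sparse
PCA. arXiv:1910.02573, 2019.

\bibitem{McCormick} G.~P. McCormick.
Computability of global solutions to factorable nonconvex programs: Part~I.
\emph{Math. Program.}, 10:147--175, 1976.

\bibitem{OB} G.~Obozinski and F.~Bach.
A unified perspective on convex structured sparsity: hierarchical, symmetric,
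submodular norms and beyond. Preprint hal-01412385, 2016.

\bibitem{Rockafellar} R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Rothvoss} T.~Rothvo\ss.
Some 0/1 polytopes need exponential size extended formulations.
\emph{Math. Program.}, 142:255--268, 2013.

\bibitem{Saunderson} J.~Saunderson.
Limitations on the expressive power of convex cones without long chains of
faces. arXiv:1902.06401, 2019.

\bibitem{Scheiderer} C.~Scheiderer.
Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.}, 2:26--44, 2018.

\bibitem{Wendel} J.~G. Wendel.
A problem in geometric probability. \emph{Math. Scand.}, 11:109--111, 1962.

\end{thebibliography}

\end{document}
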